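\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\porm}{\mbox{\sc PoRM}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\wf}{\mathrm{Wel}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\sub}{\mbox{\sc Sub}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Revenue Monotonicity for Every Coin Toss:\\ A Tight $\log\log k$ Bound for Multi-group Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An online advertising slot is often filled with several ads that must have a common format. This is modeled by the Multi-group Combinatorial Auction with Identical Items (MCAII): $k$ identical items are sold to bidders with public demands, the bidders form $m$ groups, and all winners must belong to one group. A mechanism is Revenue Monotone (RM) if new bidders and higher bids never lower its revenue. Goel, Hajiaghayi and Khani gave a truthful mechanism for MCAII that is RM in expectation and loses a factor $O(\log k)$ in social welfare. They argued informally that no randomized mechanism does better.

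We determine how far this factor can be improved by mechanisms that are truthful and RM \emph{for every outcome of their coins}. The optimal factor is $\Theta(\min\{m,\log\log k\})$. The lower bound holds with unit demands and needs no anonymity assumption, but it does not cover mechanisms that are truthful or RM only in expectation. The matching mechanism handles arbitrary public demands. It is in particular RM in expectation, so the suggested $\Omega(\log k)$ bound is false.

Finally, we show that the lower bound is not an artifact of exact monotonicity. If, for each outcome of the coins, higher bids may lower the revenue by a factor of at most $\beta\ge1$, then the optimal welfare factor is $\Theta(\min\{m,\,1+\log\log k/\log(2\beta)\})$.
\end{abstract}

\section{Introduction}

Publishers sell advertising space through auctions, and one slot can usually hold several ads. In the Combinatorial Auction with Identical Items (CAII) there are $k$ identical items, such as the seconds of a commercial break. Each bidder needs a known number of them and has a private value for being served. In the multi-group version (MCAII) the bidders are divided into $m$ groups, for instance by the format of their ads, and only one group may contain winners.

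A seller who attracts a new advertiser, or persuades an old one to bid more, expects not to lose money by doing so. This property is called Revenue Monotonicity (RM). The Vickrey--Clarke--Groves (VCG) mechanism does not have it, and in general an Incentive Compatible (IC) mechanism has to give up welfare to obtain it. Goel and Khani \cite{GK14} call the worst-case ratio between the optimal welfare and the welfare of an RM mechanism its Price of Revenue Monotonicity (\porm{}).

Goel, Hajiaghayi and Khani \cite{GHK14} showed that randomization reduces this price. They obtained a \porm{} of $3$ for CAII and $O(\log k)$ for MCAII, and they closed their paper with an informal argument that $\Omega(\log k)$ is unavoidable for MCAII. Their notion of monotonicity concerns \emph{expected} revenue, which they justify by the large number of auctions that a firm runs.

In this paper we ask for more: once the coins are fixed, the mechanism should be a deterministic IC and RM mechanism. By analogy with universal truthfulness we call such a mechanism \emph{universally RM}. This guarantee is meaningful for a single sale, and it survives the publication of the random seed. A seller who replays a logged auction with one more bidder never sees the revenue fall.

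We prove that universally RM mechanisms for MCAII must lose a factor $\Omega(\min\{m,\log\log k\})$, and we give a mechanism that matches this bound. Thus the $O(\log k)$ factor of \cite{GHK14} can be improved exponentially even under the stronger requirement, and under that requirement it can be improved no further. For CAII, where $m=1$, the factor is constant. We also determine the trade-off, up to constants, when the realized revenue is allowed to fall by a bounded factor.

\section{Related Works}

Goel and Khani \cite{GK14} study deterministic mechanisms. For CAII they give a \porm{} of $O(\log^2k)$, and they prove a logarithmic lower bound under anonymity and independence of irrelevant alternatives. The closest work to ours is \cite{GHK14}, discussed above. Both papers let groups of bidders compete on the amount that each group can pay. Bahrani, Garimidi and Roughgarden \cite{BGR23} analyze a competition of this kind for groups that share one item, and prove tight logarithmic bounds for deterministic two-level mechanisms with equal treatment. The \emph{contest} of Section~\ref{sec:tools} is a variant of this idea.

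Rastegari, Condon and Leyton-Brown show that RM conflicts with weak maximality in deterministic combinatorial auctions \cite{RCL11}, and they use randomization to avoid the conflict \cite{RCL09}. They do not aim at a welfare approximation. Ausubel and Milgrom \cite{AM02} and Dughmi, Roughgarden and Sundararajan \cite{DRS09} give conditions under which the revenue of VCG is monotone. Hartline \cite{H26} observes that higher bids can lower it even in matching markets. For truthfulness, the gap between universal guarantees and guarantees in expectation is studied by Dobzinski and Dughmi \cite{DD09}.

Several of our tools come from prior-free auction design. Equal-revenue distributions are the standard source of lower bounds there \cite{GHK+06}, and inequality \eqref{eq:local} below is a version of Myerson's virtual surplus bound \cite{M81} restricted to an event. Collecting a prescribed sum truthfully is the subject of cost sharing \cite{MS01}. Fiat et al.\ \cite{FGHK02} let two random halves of the bidders set each other's target, and Goldberg and Hartline \cite{GH03} round a target to a randomly shifted geometric grid. Reading the bids of a sample that never wins, and running a second-price auction in case one bidder dominates, are also standard; see \cite{DNS06}. Lemma~\ref{lem:lottery} was inspired by color-coding \cite{AYZ95}.

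\section{Our Results and Overview of Techniques}

Logarithms are to base $2$, and $k\ge4$, $m\ge1$, $\beta\ge1$ throughout. A mechanism is \emph{universally $\beta$-RM} if it is a distribution over deterministic IC mechanisms, in each of which losers pay nothing and raising any set of bids lowers the revenue by a factor of at most $\beta$. Universal RM is the case $\beta=1$. Let
\[
\Lambda=\min\Big\{m,\ 1+\frac{\log\log k}{\log(2\beta)}\Big\}.
\]

\begin{theorem}\label{thm:lower}
For all $k,m,\beta$ there is a set of unit-demand bidders in at most $m$ groups on which every universally $\beta$-RM mechanism has \porm{} $\Omega(\Lambda)$.
\end{theorem}

\begin{theorem}\label{thm:upper}
MCAII with $m$ public groups and arbitrary public demands has a universally $\beta$-RM mechanism with \porm{} $O(\Lambda)$. In particular, CAII has a universally RM mechanism with constant \porm{}, and MCAII has one with \porm{} $O(\log\log k)$.
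\end{theorem}

The hidden constants are absolute. The one in Theorem~\ref{thm:upper} is very large, and we have not tried to optimize it. When $m\ge\log\log k$, the theorems say that a universally $\beta$-RM mechanism can have constant \porm{} exactly when $\beta=(\log k)^{\Omega(1)}$. We claim no lower bound for mechanisms that are IC or RM only in expectation.

We first explain the lower bound. Consider a group with many more than $k$ unit-demand bidders, in which the $j$th highest value is about $F/j$ for $k/2^{\ell}\le j\le k$. Its welfare is about $\ell F$. The group cannot be made to pay much more than $F$. It also cannot be served well for much less than $F$, because its own members compete for the items. So the group is useful to a mechanism only while the revenue is close to $F$. We let such groups arrive one at a time, each with twice the welfare and half the payment $F$ of the previous one. Good welfare then calls for a falling revenue, whereas for fixed coins the revenue can only rise. Hence each outcome of the coins does well on only a constant number of the arrivals. The parameter $\ell$ grows geometrically and can reach order $\log k$, so there is room for order $\log\log k$ arrivals.

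For the upper bound we separate two decisions that \cite{GHK14} makes with a single score: how much to collect, and whom to serve. One random sample of the bidders, the \emph{backups}, determines a monotone amount $R$ and pays it if nobody else does. Each group then tries to replace the backups by raising the same amount. Its \emph{customers} buy at a price proportional to their size, and its \emph{payers} make up the exact difference. Among the groups that succeed we choose by looking at \emph{witnesses}, who never win. This choice affects neither the revenue nor the incentives. The right value of $R$ lies within a factor $O(\log k)$ of the optimal welfare, so we can guess it with probability $\Omega(1/\log\log k)$.

One difficulty remains. Since $m$ is unbounded, some group may have excellent witnesses and worthless customers by pure chance. If half of a group's welfare comes from its top $s$ bidders, this has probability $e^{-\Omega(s)}$. We show that random individual prices collect a constant fraction of that group's welfare with at least the same probability. Therefore, whenever misleading samples are likely, a second and simpler mechanism does well.

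\section{Preliminary}

There are $k$ items and a finite set of bidders, partitioned into groups $G_1,\dots,G_m$. Bidder $i$ has a public demand $d_i\in\{1,\dots,k\}$ and a private value $v_i\ge0$. A set of winners is \emph{feasible} if it lies in one group and its total demand is at most $k$. We write $v(S)=\sum_{i\in S}v_i$, and $\opt(v)$ for the largest value of a feasible set. An absent bidder is represented by the bid $0$, so an arrival is a special case of a higher bid. Zero bids have no effect on the revenue of our mechanisms.

As in \cite{GHK14}, payments are normalized so that a bidder who bids zero pays nothing. We use the standard characterization of truthfulness.

\begin{theorem}[\cite{M81}]\label{thm:ic}
A normalized deterministic mechanism is IC if and only if for every $i$ and $v_{-i}$ there is a critical value $c\in[0,\infty]$ such that $i$ wins if $v_i>c$, loses if $v_i<c$, pays $c$ when she wins, and pays $0$ when she loses.
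\end{theorem}

We write $\rev(v)$ and $\wf(v)$ for the revenue and the welfare of such a mechanism. Note that $\wf(v)\ge\rev(v)$.

\begin{definition}
A deterministic mechanism is \emph{$\beta$-RM} if $\rev(v)\ge\rev(u)/\beta$ whenever $u\le v$ coordinatewise. A \emph{universally $\beta$-RM} mechanism is a distribution, independent of the bids, over deterministic IC and $\beta$-RM mechanisms. Its \porm{} is the least $\alpha$ such that $\E[\wf(v)]\ge\opt(v)/\alpha$ for all $v$.
\end{definition}

We need two tail bounds. Let $Y$ be a sum of independent variables with values in $[0,c]$, and let $\E Y\ge\mu$. Then
\begin{align}
\Pr[Y<\mu/2]&\le e^{-\mu/(8c)},\label{eq:chernoff}\\
\Pr[Y<1]&<1/50\qquad\text{if $c=1$ and $\mu\ge8$.}\label{eq:eight}
\end{align}
The first is the Chernoff bound. The second follows from $\Pr[Y<1]\le e\,\E e^{-Y}\le e^{1-(1-1/e)\mu}$.

\section{Lower Bound for Multiple Groups}\label{sec:lower}

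In this section we prove Theorem~\ref{thm:lower}. We first study one random group and then let several such groups arrive in turn.

\begin{definition}
Let $F>0$, let $\ell\ge1$ be an integer, and suppose that $L=2^\ell$ satisfies $L^3\le k$. Put $a=F/(kL)$ and $H=aL^2$. An \emph{$(\ell,F)$-group} consists of $kL$ unit-demand bidders with independent values in $\{a,2a,4a,\dots,H\}$, where $\Pr[v_i\ge x]=a/x$ for every $x$ in this set.
\end{definition}

\begin{observation}\label{obs:opt}
The expected optimal welfare of an $(\ell,F)$-group is at least $(\ell+1)F/4$.
\end{observation}
\begin{proof}
Split the group into $k$ blocks of $L$ bidders and serve the best bidder of each block. For $\ell\le z\le2\ell$, the maximum $M$ of a block satisfies $\Pr[M\ge a2^z]=1-(1-2^{-z})^L\ge L2^{-z}/2$. Hence
\[
\E M\ge\sum_{z=\ell}^{2\ell}a2^{z-1}\Pr[M\ge a2^z]\ge(\ell+1)aL/4.
\]
Multiplying by $k$ gives the claim.\qed
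\end{proof}

For the next two lemmas, fix a deterministic IC and $\beta$-RM mechanism. Let $G$ be an $(\ell,F)$-group and fix arbitrary bids outside $G$. Let $\wf_G$ and $\rev_G$ be the total value and the total payment of the winners in $G$. The first lemma says that $G$ cannot be served cheaply.

\begin{lemma}\label{lem:cheap}
$\E[\wf_G]\le(\ell+1)\big(2\,\E[\rev_G]+F/L\big)$.
\end{lemma}
\begin{proof}
Fix $i\in G$ and $v_{-i}$, and let $c$ be the critical value of $i$. Suppose that $i$ wins at some point of her support, and let $x=a2^z$ be the least such point. Either $x=a$ or she loses at $x/2$, so $x\le2c+a$. Over the choice of $v_i$,
\[
\E[v_i\one_{i\text{ wins}}]=a\Big(1+\frac{2\ell-z}{2}\Big)\le(\ell+1)\,x\Pr[v_i\ge x]\le(\ell+1)\,\E[(2c+a)\one_{i\text{ wins}}].
\]
If she never wins, she contributes nothing. Now average over $v_{-i}$ and sum over $i$. There are at most $k$ winners, and $ka=F/L$.\qed
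\end{proof}

Define $\bar R(v)=\sup_{u\le v}\rev(u)$. This function is nondecreasing in every bid, and $\rev\le\bar R\le\beta\,\rev$. Also define
\[
\kappa(x)=\begin{cases}\min\{x,1\}&0\le x\le2\beta,\\ 0&x>2\beta.\end{cases}
\]
The second lemma says that $G$ pays little unless $\bar R$ is near $F$.

\begin{lemma}\label{lem:window}
$\E[\rev_G]\le F\big(\E[\kappa(\bar R/F)]+2/L\big)$.
\end{lemma}
\begin{proof}
Let $Y$ be $H$ times the number of bidders in $G$ whose value is $H$. This number is binomial with mean $k/L$, and $H=FL/k$. Therefore $\E Y=F$ and $\mathrm{Var}(Y)\le F^2L/k\le F^2/L^2$.

For $x>0$, let $U_x$ be the event that $G$ contains a winner and $\bar R>x$. We claim that
\begin{equation}\label{eq:local}
\E[\rev_G\one_{U_x}]\le\E[Y\one_{U_x}]\le F\Pr[U_x]+\frac FL\sqrt{\Pr[U_x]}.
\end{equation}
The second inequality is Cauchy--Schwarz applied to $(Y-F)\one_{U_x}$. For the first, fix $i\in G$ and $v_{-i}$, and let $p_i$ be the payment of $i$. Suppose there is a point of her support at which she wins and $\bar R>x$, and let $y$ be the least one. Both conditions persist when $v_i$ increases, so $U_x$ holds at $v_i=H$. Her critical value is at most $y$. Hence, over the choice of $v_i$,
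\[
\E[p_i\one_{U_x}]\le y\Pr[v_i\ge y]=a=H\Pr[v_i=H]=\E[H\one_{v_i=H}\one_{U_x}].
\]
If there is no such point, the left side is zero and is again at most the right side. Averaging over $v_{-i}$ and summing over $i$ proves \eqref{eq:local}.

On $U_{2\beta F}$ all winners belong to $G$, so $\rev_G=\rev\ge\bar R/\beta>2F$. Then \eqref{eq:local} gives $\Pr[U_{2\beta F}]\le1/L^2$. It follows that $\Pr[U_F]\le\Pr[F<\bar R\le2\beta F]+1/L^2$, and a second use of \eqref{eq:local} gives
\[
\E[\rev_G\one_{U_F}]\le F\Pr[F<\bar R\le2\beta F]+2F/L.
\]
Outside $U_F$ we have $\rev_G\le\bar R\,\one_{\bar R\le F}$. Adding the two parts proves the lemma.\qed
\end{proof}

We are now ready to combine the groups.

\begin{lemma}\label{lem:chain}
Let $\gamma=\lceil2\beta\rceil$, and let $r\le m$ be a positive integer with $3(2\gamma)^r\le\log k$. There is a set of unit-demand bidders in $r$ groups on which every universally $\beta$-RM mechanism has \porm{} at least $r/56$.
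\end{lemma}
\begin{proof}
For $j=1,\dots,r$, let $G_j$ be independent $(\ell_j,F_j)$-groups with
\[
\ell_j=(2\gamma)^j-1,\qquad F_j=\gamma^{-j}.
\]
Then $(\ell_j+1)F_j=2^j$. The numbers $L_j=2^{\ell_j}$ satisfy $L_j^3\le k$ and $L_j\ge8^j$. Let $v^t$ be the profile in which $G_1,\dots,G_t$ bid their drawn values and the other groups bid zero. Thus $v^1\le\dots\le v^r$.

Fix a deterministic IC and $\beta$-RM mechanism, and put $\bar R_t=\bar R(v^t)$. Apply Lemmas~\ref{lem:cheap} and~\ref{lem:window} to each $G_j$ with $j\le t$, conditioning on the other groups. We obtain
\[
\E[\wf(v^t)]\le\sum_{j=1}^t2^j\big(2\,\E[\kappa(\bar R_t/F_j)]+5/L_j\big).
\]
Writing $t=j+h$, this gives
\begin{equation}\label{eq:sum}
\sum_{t=1}^r2^{-t}\,\E[\wf(v^t)]\le\sum_{h=0}^{r-1}2^{-h}\,\E\Big[2\sum_{j=1}^{r-h}\kappa(\bar R_{j+h}/F_j)+\sum_{j=1}^{r-h}\frac5{L_j}\Big].
\end{equation}

Fix $h$ and the drawn values, and let $x_j=\bar R_{j+h}/F_j$. Since $\bar R_t$ is nondecreasing in $t$, we have $x_{j+1}\ge\gamma x_j$, where $\gamma\ge2\beta\ge2$. The last $x_j$ that is at most $2\beta$, if there is one, contributes at most $1$ to $\sum_j\kappa(x_j)$. Its predecessors are at most $1,\frac12,\frac14,\dots$, and its successors contribute nothing. Hence $\sum_j\kappa(x_j)\le3$. Also $\sum_j5/L_j<1$. So the right side of \eqref{eq:sum} is at most $2(6+1)=14$.

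By averaging, the bound $14$ holds for every universally $\beta$-RM mechanism. If its \porm{} is $\alpha$, then by Observation~\ref{obs:opt} the left side of \eqref{eq:sum} is at least $r/(4\alpha)$. Therefore $\alpha\ge r/56$.\qed
\end{proof}

Take $r=\min\{m,\lfloor(\log\log k-\log3)/\log(2\gamma)\rfloor\}$. Since $2\le\log(2\gamma)\le3\log(2\beta)$, we have $r\ge\min\{m,\frac{\log\log k}{3\log(2\beta)}-2\}$. The \porm{} is always at least $1$, and $\max\{1,r/56\}=\Omega(\Lambda)$. This proves Theorem~\ref{thm:lower}.

\section{Collecting a Prescribed Revenue}\label{sec:tools}

In this section we build the mechanisms for Theorem~\ref{thm:upper} and prove their incentive and revenue properties. The next two sections analyze their welfare.

Following \cite{GHK14}, we call a bidder \emph{low-demand} if $d_i\le k/2$. Let $W$ be the largest value of a feasible set of low-demand bidders, let $S^*$ be such a set, and let $V=\max_iv_i$ over all bidders. A feasible set contains at most one bidder who is not low-demand, so $\opt\le W+V$. We fix the constants and the threshold
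\[
\pi=2^{-11},\qquad\varepsilon=\pi^2/1024,\qquad\tau=\pi W/4.
\]

The \emph{second-price auction} serves only the highest bidder and charges her the second highest bid. It is IC and RM, and its welfare is $V$. If $V>\varepsilon W$, this is a constant fraction of $\opt$. Each of our final mechanisms runs this auction with constant probability. So in all welfare analyses we may assume
\begin{equation}\label{eq:small}
0<V\le\varepsilon W,\quad\text{and hence}\quad\opt\le2W.
\end{equation}
All other components ignore the bidders who are not low-demand. From now on, groups are understood to contain only their low-demand bidders.

The \emph{size} $\sigma_i$ of a bidder is the least integer power of two that is at least $2d_i/k$. Thus $2/k\le\sigma_i\le1$. We write $\sigma(S)=\sum_{i\in S}\sigma_i$. A subset of a group is feasible if its size is at most $2$, and every feasible set has size at most $4$. The \emph{density} of $i$ is $v_i/\sigma_i$. A \emph{prefix} of a set of bidders is an initial segment in the order of nonincreasing density, with ties broken by index.

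\begin{observation}\label{obs:dyadic}
If a finite nonincreasing list of numbers from $\{1,\frac12,\frac14,\dots\}$ has sum at least $1$, then some initial segment has sum exactly $1$.
\end{observation}
\begin{proof}
Both $1$ and the sum that precedes a term are integer multiples of that term. So the partial sums cannot jump over $1$.\qed
\end{proof}

Each bidder will receive a \emph{share} $\lambda_i$, which is a power of two in $[\sigma_i,1]$ chosen independently of the bids.

\begin{definition}[collector]
Let $X$ be a subset of a group and let $x>0$ be a target. Bidder $i\in X$ \emph{accepts} if $v_i\ge\lambda_ix$. The set $X$ \emph{covers} $x$ if the accepting bidders have total share at least $1$. In that case the \emph{collector} lists them by nonincreasing share, with ties broken by index, and serves the initial segment of total share $1$. Each winner pays $\lambda_ix$. Every set covers the target $0$, with no winners.
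\end{definition}

The collector raises exactly $x$ from a set of size at most $1$. The targets covered by $X$ form an interval $[0,f(X)]$. The number $f(X)$ is nondecreasing in the bids, and $f(X)\le W$.

\begin{definition}[contest]
A \emph{contest} takes disjoint sets $X_1,\dots,X_N$, each contained in one group, and a grid $\Gamma=\{2^{t+Tz}:z\in\mathbb Z\}$, where $t$ and $T\ge1$ are integers. The \emph{score} of $X_j$ is the largest element of $\Gamma\cup\{0\}$ that it covers. The \emph{leader} is the set with the highest score, with ties broken by index. The \emph{hurdle} of $X_j$ is the infimum of the $x\in\Gamma$ such that $X_j$ would lead if its score were $x$. The leader runs the collector with its hurdle as the target, and all other bidders lose.
\end{definition}

Call a deterministic mechanism \emph{stable} if losers pay nothing and the following holds whenever a bidder wins at price $c$. With the other bids fixed, every bid above $c$ gives the same winners and payments, and every bid below $c$ makes her lose. By Theorem~\ref{thm:ic}, a stable mechanism is IC.

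\begin{lemma}\label{lem:contest}
A contest is stable and RM. Its revenue is at most the score of the leader and at least the score of every other set.
\end{lemma}
\begin{proof}
The hurdle of a set is a nondecreasing function of the other scores alone, and it is at least each of them. If the hurdle is positive, the set leads exactly when it covers its hurdle. This gives the bounds on the revenue.

Let $i\in X_j$ be a winner. Her bid does not affect the hurdle of $X_j$. Any bid above her price leaves the set of accepting bidders unchanged, so $X_j$ still leads and the outcome is the same. With a bid below her price she does not accept. Hence the contest is stable.

Now let $u\le v$. If both profiles have the same leader, its hurdle does not decrease. Otherwise the revenue at $v$ is at least the score at $v$ of the old leader. This is at least its score at $u$, which is at least the revenue at $u$.\qed
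\end{proof}

We can now define the main mechanism, in which a group may substitute for the winners of a contest.

\begin{definition}[mechanism \sub{}]\label{def:sub}
The parameters are a rule for drawing the shares and two integers $T\ge1$ and $b\ge0$.
\begin{enumerate}
\item Draw the shares. Independently, give each bidder an independent role. She is a \emph{customer} or a \emph{witness} with probability $\pi$ each, and a \emph{payer}, a \emph{first backup} or a \emph{second backup} with probability $1/4$ each. Otherwise she is ignored. Independently, draw $t$ uniformly from $\{0,\dots,T-1\}$.
\item Simulate the contest with grid $\Gamma=\{2^{t+Tz}:z\in\mathbb Z\}$ among $2m$ sets: the first backups and the second backups of each group. Let $R$ be its revenue.
\item For each group $g$ and each $x\ge0$, let $I_g(x)=\{i\in G_g:v_i>2\sigma_ix\}$. Let $C_g(x)$ and $D_g(x)$ be the customers and the witnesses in $I_g(x)$. Let $R_g$ be the least $x\in\{R,2R,\dots,2^bR\}$ with $\sigma(C_g(x))\le1/2$.
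\item Group $g$ is \emph{ready} if $R_g$ exists and its payers cover the \emph{balance}
\[R_g-2\sigma(C_g(R_g))\,R_g.\]
Its \emph{rating} is the value of the longest prefix of $D_g(R_g)$ of size at most $1/2$.
\item If no group is ready, implement the outcome of the contest. Otherwise select the ready group $g$ with the highest rating, breaking ties by index. Each $i\in C_g(R_g)$ wins and pays $2\sigma_iR_g$, and the payers of $g$ run the collector with the balance as the target.
\end{enumerate}
\end{definition}

The winners lie in one group and have size at most $3/2$, so they are feasible.

\begin{lemma}\label{lem:sub}
For every outcome of its coins, \sub{} is stable and $2^b$-RM.
\end{lemma}
\begin{proof}
The revenue is either $R$ or some $R_g$, so it lies in $[R,2^bR]$. By Lemma~\ref{lem:contest}, $R$ is nondecreasing in the bids. Hence the mechanism is $2^b$-RM. For stability we consider the three roles that can win.

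\emph{A backup} wins only if she wins the contest and no group is ready. A bid above her price preserves the outcome of the contest, including $R$. Readiness depends on the backups only through $R$, so nothing changes. With a bid below her price she loses the contest.

\emph{A payer} does not affect the balance of her group, the ratings, or the readiness of other groups. With a bid above her price she still accepts, and nothing changes. With a bid below it she does not accept.

\emph{A customer} $i$ of group $g$ affects neither $R$ nor the other groups. A bid above $2\sigma_iR_g$ keeps her in $C_g(x)$ for all $x\le R_g$, so nothing changes. Suppose that she wins with a bid below $2\sigma_iR_g$. Then the new target $R_g'$ is smaller than $R_g$. She belongs to $C_g(R'_g)$ under both bids, so this set is the same under both. Its size is at most $1/2$, which contradicts the minimality of $R_g$.\qed
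\end{proof}

\section{Combinatorial Auction with Identical Items}\label{sec:caii}

In this section there is one group, and we drop the group index.

\begin{lemma}\label{lem:single}
Let $m=1$ and assume \eqref{eq:small}. Mechanism \sub{} with $\lambda_i=\sigma_i$, $T=1$ and $b=0$ has expected welfare at least $\tau/5$.
\end{lemma}
\begin{proof}
Let $X$ be the shortest prefix of the bidders with positive values that has size at least $32$. If there is none, let $X$ contain all these bidders. In both cases $\sigma(X)\le33$. Let $S'=\{i\in S^*:v_i>\sigma_iW/8\}$. Since $\sigma(S^*)\le4$, we have $v(S')\ge W/2$. Consider the following events.
\begin{enumerate}
\item[(a)] \emph{The payers cover $R$.} By symmetry, with probability at least $1/3$ the payers have a value of $f$ at least as large as that of each backup set. Then they cover $R$ by Lemma~\ref{lem:contest}.
\item[(b)] \emph{$I(R)\subseteq X$.} This is automatic if $X$ contains all bidders with positive values. Otherwise let $\theta>0$ be the least density in $X$. Every member of $X$ accepts the target $\theta$. By \eqref{eq:eight}, both backup sets cover $\theta$ except with probability $2/50$. In that case $R>\theta/2$, so the members of $I(R)$ have density above $\theta$ and lie in $X$.
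\item[(c)] \emph{The customers in $X$ have size at most $1/2$.} By Markov's inequality this fails with probability at most $66\pi<2/50$.
\item[(d)] \emph{The customers in $S'$ have value at least $\tau$.} By \eqref{eq:chernoff} this fails with probability at most $e^{-\pi/(16\varepsilon)}<1/50$.
\end{enumerate}
All four hold with probability at least $1/3-5/50>1/5$. Then the group is ready by (a)--(c), and all customers in $I(R)$ win. If $R\ge W/16$, the welfare is at least the revenue $R\ge\tau$. Otherwise $S'\subseteq I(R)$, and the welfare is at least $\tau$ by (d).\qed
\end{proof}

Running this mechanism or the second-price auction, each with probability $1/2$, gives a universally RM mechanism for CAII with constant \porm{}. With $m$ groups, we can apply it to one uniformly random group and ignore the others. This proves the $O(m)$ part of Theorem~\ref{thm:upper}, since an RM mechanism is $\beta$-RM for every $\beta\ge1$.

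\section{Multigroup Combinatorial Auction with Identical Items}\label{sec:mcaii}

It remains to obtain a bound that does not depend on $m$. We use two rules for drawing the shares.

\begin{definition}[spread and lottery shares]
Under \emph{spread shares}, each bidder independently takes one of three options with equal probability: $\lambda_i=1$, or $\lambda_i=\sigma_i$, or $\lambda_i$ uniform among the powers of two in $[\sigma_i,1]$.

Under \emph{lottery shares}, each group $g$ draws an integer $y_g$ and each bidder $i$ draws an integer $z_i$. The draws are independent, and each equals $n\ge0$ with probability $2^{-n-1}$. For $i\in G_g$ we set $\lambda_i=\max\{\sigma_i,\min\{1,2^{z_i-y_g}\}\}$.
\end{definition}

Let $b=\lfloor\log\beta\rfloor$ and $T^*=b+10+\lceil\log\log k\rceil$. Our mechanism runs each of the following with probability $1/4$:
\begin{itemize}
\item[$\mathcal M_0$:] the second-price auction;
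\item[$\mathcal M_1$:] the contest among $G_1,\dots,G_m$, with lottery shares and the grid of all powers of two;
\item[$\mathcal M_2$:] \sub{} with spread shares, $T=1$ and this $b$;
\item[$\mathcal M_3$:] \sub{} with spread shares, $T=T^*$ and this $b$.
\end{itemize}
By Lemmas~\ref{lem:contest} and~\ref{lem:sub}, it is universally $\beta$-RM. We fix a profile that satisfies \eqref{eq:small} and analyze the welfare. First we show that $\mathcal M_1$ does well whenever sampling is unreliable. Then we show that $\mathcal M_2$ or $\mathcal M_3$ does well in the remaining case.

\begin{lemma}\label{lem:lottery}
Let $S\subseteq G_g$ satisfy $v(S)>0$ and $\sigma(S)\le1/2$. Under lottery shares, $G_g$ covers $v(S)/4$ with probability at least $2^{-4|S|}$.
\end{lemma}
\begin{proof}
Let $x=v(S)/4$, and let $y\ge0$ be the least integer with $2^y\ge|S|$. Discard the members of $S$ with $v_i<x\max\{\sigma_i,2^{-y}\}$. Their total value is at most $3x/2$, so the remaining value is more than $2x$.

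For each remaining $i$, let $\lambda_i^*$ be the largest power of two that is at most $\min\{1,v_i/x\}$. Then $\lambda_i^*\ge\max\{\sigma_i,2^{-y}\}$. Either some $\lambda^*_i$ equals $1$, or every $\lambda_i^*$ exceeds $v_i/(2x)$. In both cases their sum is at least $1$. By Observation~\ref{obs:dyadic}, some subset $Q$ has $\sum_{i\in Q}\lambda_i^*=1$.

Put $z_i^*=y+\log\lambda_i^*\ge0$. If $y_g=y$ and $z_i=z_i^*$ for all $i\in Q$, then each $i\in Q$ has share $\lambda_i^*$ and accepts, so $G_g$ covers $x$. This event has probability $2^{-K}$, where
\[
K=(y+1)+\sum_{i\in Q}(z_i^*+1)\le2^y+\sum_{i\in Q}2^{z_i^*}=2^{y+1}\le4|S|.
\]
Here we used $n+1\le2^n$ for integers $n\ge0$.\qed
\end{proof}

\begin{definition}[heavy group]
Group $g$ is \emph{heavy} if it contains a set $D$ with $\sigma(D)\le1/2$ and $v(D)\ge\tau$. For a heavy group, let $S_g$ be the longest prefix of $G_g$ whose value is less than $\tau$. Let $q_g$ be the probability, over the roles in Definition~\ref{def:sub}, that the customers in $S_g$ have total value less than $\pi\tau/8$.
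\end{definition}

Heaviness and the sets $S_g$ depend on the profile but not on the coins.

\begin{observation}\label{obs:heavy}
If $g$ is heavy, then $v(S_g)\ge\tau/2$ and $\sigma(S_g)\le1/2$.
\end{observation}
\begin{proof}
Adding the next bidder to $S_g$ brings its value to at least $\tau$, so $v(S_g)\ge\tau-\varepsilon W\ge\tau/2$. A prefix of size at least $\sigma(D)$ has value at least $v(D)\ge\tau$, because it consists of the densest bidders. Hence $\sigma(S_g)<\sigma(D)$.\qed
\end{proof}

\begin{lemma}\label{lem:many}
If $\sum_{g\ \mathrm{heavy}}q_g>1/2$, then $\mathcal M_1$ has expected welfare $\Omega(W)$.
\end{lemma}
\begin{proof}
Fix a heavy group $g$, let $U=v(S_g)$, and rank the members of $S_g$ by nonincreasing value. Let $s$ be the least number such that the first $s$ of them have value at least $U/2$. By \eqref{eq:small} and Observation~\ref{obs:heavy},
\[
s\ge\frac{U}{2\varepsilon W}\ge\frac{\pi}{16\varepsilon}=\frac{64}{\pi}.
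\]
The members of ranks $s,s+1,\dots$ have total value more than $U/2$, and each has value at most $U/s$. We apply \eqref{eq:chernoff} to the customers among them, with $\mu=\pi U/2$. Since $\mu/2\ge\pi\tau/8$, we get
\[
q_g\le e^{-\pi s/16}\le e^{-4}<1/50.
\]
Let $s'=\lfloor\pi s/64\rfloor$, so that $s'\ge\pi s/128$. The first $s'$ members have value at least $(s'/s)\,U/2\ge\pi\tau/512$. By Lemma~\ref{lem:lottery}, $G_g$ covers $\pi\tau/2048$ under lottery shares with probability at least
\[
2^{-4s'}\ge e^{-\pi s/16}\ge q_g.
\]

These events are independent for different groups. Since each $q_g$ is less than $1/50$, the heavy groups can be split into two families, each with $\sum q_g\ge1/5$. With probability at least $(1-e^{-1/5})^2>1/36$, both families contain a group that covers $\pi\tau/2048$. Then two scores are at least $\pi\tau/4096$. By Lemma~\ref{lem:contest} so is the revenue, and therefore so is the welfare.\qed
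\end{proof}

Let $G_*$ be the group that contains $S^*$, and write $I_*,C_*,D_*,R_*$ for the corresponding objects of Definition~\ref{def:sub}. We next find a target that this group can pay and at which its demand is not too large.

\begin{lemma}\label{lem:target}
There is a power of two $\rho>W/(768\log k)$, depending only on the profile, with the following properties.
\begin{enumerate}
\item $\sigma(I_*(\rho))<96$.
\item Under spread shares, the payers of $G_*$ cover $\rho$ with probability at least $49/50$. The same holds for each of its two backup sets.
\end{enumerate}
\end{lemma}
\begin{proof}
For $x>0$, let $\mu(x)=\sum_{i\in G_*}\E[\lambda_i\one_{v_i\ge\lambda_ix}]$ under spread shares. We claim that $\mu(x)\ge32$ whenever $x\le W/(384\log k)$. The members of $S^*$ with $v_i<\sigma_ix$ have total value at most $4x\le W/4$, so one of two cases occurs.

In the first case, the members with $v_i\ge x$ have total value at least $W/4$. There are then at least $1/(4\varepsilon)$ of them. Each has share $1$ with probability at least $1/3$, so $\mu(x)\ge1/(12\varepsilon)\ge32$.

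In the second case, the members with $\sigma_ix\le v_i<x$ have total value at least $W/2$. For each of them, the largest power of two that is at most $v_i/x$ lies in $[\sigma_i,1]$. This interval contains at most $\log k$ powers of two, so she receives that share with probability at least $1/(3\log k)$. She therefore contributes at least $v_i/(6x\log k)$, and $\mu(x)\ge W/(12x\log k)\ge32$.

Since $\mu(x)=0$ for large $x$, there is a largest power of two $\rho$ with $\mu(\rho)\ge32$. The claim gives $\rho>W/(768\log k)$. Each $i\in I_*(\rho)$ contributes at least $\sigma_i/3$ to $\mu(2\rho)<32$, which proves the first property. For each of the three roles, the total share that accepts $\rho$ is a sum of independent variables in $[0,1]$ with mean $\mu(\rho)/4\ge8$. The second property follows from \eqref{eq:eight}.\qed
\end{proof}

\begin{lemma}\label{lem:few}
If $\sum_{g\ \mathrm{heavy}}q_g\le1/2$, then $\mathcal M_2$ or $\mathcal M_3$ has expected welfare $\Omega\big(W(b+1)/T^*\big)$.
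\end{lemma}
\begin{proof}
Let $\rho$ be as in Lemma~\ref{lem:target}. Suppose first that $\rho\ge W/16$. With probability at least $48/50$, both backup sets of $G_*$ cover $\rho$. The grid of $\mathcal M_2$ contains $\rho$, so its revenue and welfare are then at least $W/16$.

Now suppose that $\rho<W/16$, and consider $\mathcal M_3$. The members of $S^*$ outside $I_*(\rho)$ have total value at most $8\rho$, so $v(I_*(\rho))\ge W/2$. Consider the following events.
\begin{enumerate}
\item[(a)] \emph{The payers and both backup sets of $G_*$ cover $\rho$.} This fails with probability at most $3/50$.
\item[(b)] \emph{Each of $C_*(\rho)$ and $D_*(\rho)$ has size at most $1/2$.} By Markov's inequality this fails with probability at most $2\cdot192\pi=3/16$.
\item[(c)] \emph{$v(D_*(\rho))\ge\tau$.} By \eqref{eq:chernoff} this fails with probability at most $e^{-\pi/(16\varepsilon)}<1/50$.
\item[(d)] \emph{For every heavy $g$, the customers in $S_g$ have value at least $\pi\tau/8$.} By assumption this fails with probability at most $1/2$.
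\item[(e)] \emph{The grid contains some $\rho'\in\{\rho,\rho/2,\dots,\rho/2^b\}$.} This has probability $(b+1)/T^*$.
\end{enumerate}
Events (a)--(d) hold together with probability more than $1/5$. They depend only on the roles and shares, so they are independent of (e). Assume that all five hold.

The grid point after $\rho'$ is $2^{T^*}\rho'\ge1024\rho\log k>W$, so no set covers it. By (a), the two highest scores in the contest equal $\rho'$. Hence $R=\rho'$, and $\rho\in\{R,2R,\dots,2^bR\}$. By (b), $R_*$ exists and is at most $\rho$. The balance of $G_*$ is then at most $\rho$, so $G_*$ is ready by (a). The set $D_*(\rho)$ is a prefix of $D_*(R_*)$, so by (b) and (c) the rating of $G_*$ is at least $\tau$.

The mechanism therefore selects a group $g$ whose rating is at least $\tau$. The witnesses that define this rating show that $g$ is heavy and that $v(I_g(R_g))\ge\tau$. Both $I_g(R_g)$ and $S_g$ are prefixes of $G_g$, and $v(S_g)<\tau$, so $S_g\subseteq I_g(R_g)$. Thus all customers in $S_g$ win, and by (d) the welfare is at least $\pi\tau/8$. The expected welfare of $\mathcal M_3$ is at least $\frac{b+1}{5T^*}\cdot\frac{\pi\tau}8$.\qed
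\end{proof}

By Lemmas~\ref{lem:many} and~\ref{lem:few}, the \porm{} of our mechanism is $O(T^*/(b+1))$. Since $b+1\ge\frac12\log(2\beta)$, this is $O(1+\log\log k/\log(2\beta))$. Choosing between this mechanism and that of Section~\ref{sec:caii} according to $k$, $m$ and $\beta$ proves Theorem~\ref{thm:upper}.

\begin{thebibliography}{99}

\bibitem{AYZ95} N. Alon, R. Yuster, and U. Zwick. Color-coding. \emph{Journal of the ACM}, 42(4), 1995.

\bibitem{AM02} L. M. Ausubel and P. Milgrom. Ascending auctions with package bidding. \emph{Frontiers of Theoretical Economics}, 1(1), 2002.

\bibitem{BGR23} M. Bahrani, P. Garimidi, and T. Roughgarden. When bidders are DAOs. arXiv:2306.17099, 2023.

\bibitem{DD09} S. Dobzinski and S. Dughmi. On the power of randomization in algorithmic mechanism design. In \emph{FOCS}, 2009.

\bibitem{DNS06} S. Dobzinski, N. Nisan, and M. Schapira. Truthful randomized mechanisms for combinatorial auctions. In \emph{STOC}, 2006.

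\bibitem{DRS09} S. Dughmi, T. Roughgarden, and M. Sundararajan. Revenue submodularity. In \emph{EC}, 2009.

\bibitem{FGHK02} A. Fiat, A. V. Goldberg, J. D. Hartline, and A. R. Karlin. Competitive generalized auctions. In \emph{STOC}, 2002.

\bibitem{GHK14} G. Goel, M. Hajiaghayi, and M. R. Khani. Randomized revenue monotone mechanisms for online advertising. In \emph{WINE}, 2014. arXiv:1507.00130.

\bibitem{GK14} G. Goel and M. R. Khani. Revenue monotone mechanisms for online advertising. In \emph{WWW}, 2014.

\bibitem{GH03} A. V. Goldberg and J. D. Hartline. Competitiveness via consensus. In \emph{SODA}, 2003.

\bibitem{GHK+06} A. V. Goldberg, J. D. Hartline, A. R. Karlin, M. Saks, and A. Wright. Competitive auctions. \emph{Games and Economic Behavior}, 55(2), 2006.

\bibitem{H26} J. Hartline. Revenue non-monotonicity in matching markets. arXiv:2602.20439, 2026.

\bibitem{MS01} H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. \emph{Economic Theory}, 18(3), 2001.

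\bibitem{M81} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.

\bibitem{RCL09} B. Rastegari, A. Condon, and K. Leyton-Brown. Stepwise randomized combinatorial auctions achieve revenue monotonicity. In \emph{SODA}, 2009.

\bibitem{RCL11} B. Rastegari, A. Condon, and K. Leyton-Brown. Revenue monotonicity in deterministic, dominant-strategy combinatorial auctions. \emph{Artificial Intelligence}, 175(2), 2011.

\end{thebibliography}

\end{document}
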